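\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{The Width of Lattice-Free Simplices and Polytopes With Few Facets Is Logarithmic in the Minors of the Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Width of Lattice-Free Simplices Is Logarithmic in the Minors}
\institute{}
\maketitle

\begin{abstract}
In this paper, we prove that a simplex that is defined by an integer system $Ax\le b$ and has no integer points has lattice width at most $\frac{16}{\pi}\ln(2\delta)$, where $\delta$ is the smallest absolute value of a rank minor of $A$. The bound does not depend on the dimension and is optimal up to a constant factor. The best previous dimension-free bound was linear in $\delta$. For polytopes without integer points defined by $n+k$ inequalities in $n$ variables, with rank minors at most $\Delta$, we obtain the bound $O(\log\Delta+k\log k)$. Additionally, we show that an explicit formula gives the worst value of Gomory's minimization problem over a group $G$ up to a factor $O(\log|G|)$.
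\end{abstract}

\section{Introduction}

Throughout, $A$ is an integer $m\times n$ matrix of rank $n$, and $P(A,b)=\{x\in\R^n: Ax\le b\}$, where $b\in\Z^m$. We write $A_{I\,*}$ for the rows of $A$ indexed by $I$ and $A_{*\,J}$ for the columns indexed by $J$. The largest and the smallest absolute values of the non-zero $n\times n$ minors of $A$ are $\Delta(A)$ and $\delta(A)$. We put $[n]=\{1,\dots,n\}$ and denote the unit vectors by $e_i$ and the all-ones vector by $\one$. Inequalities between vectors, strict or not, are componentwise. A convex body is a compact convex set with non-empty interior.

\begin{definition}
Let $\Lambda\subset\R^n$ be a lattice with the dual lattice $\Lambda^*$. The \emph{width} of a convex body $P$ with respect to $\Lambda$ is
$w_\Lambda(P)=\min_{c\in\Lambda^*\setminus\{0\}}\max_{x,x'\in P}c^\top(x-x')$.
For $\Lambda=\Z^n$ we write $w(P)$.
\end{definition}

\begin{definition}
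A set is \emph{lattice-free} if it contains no point of $\Z^n$. A simplex is an \emph{empty lattice simplex} if its integer points are exactly its vertices.
\end{definition}

By Khinchine's flatness theorem \cite{KHI48}, the width of a lattice-free convex body is bounded by a function of $n$. The bound $O(n\log n)$ for simplices was proved in \cite{BLPS99}, and the bound $O(n\log^3n)$ for all bodies in \cite{RR23}. The recent preprint \cite{FSF26} gives a linear bound.

In integer programming with bounded minors, the dimension can be arbitrarily large compared with $\Delta(A)$. One therefore needs flatness theorems in terms of the minors. The first ones are due to Gribanov and Veselov \cite{GV16}, who showed in particular that a lattice-free simplex $P(A,b)$ has width at most $\delta(A)$. Gribanov and Chirkov \cite{GC16} used this bound in an algorithm for computing the width, see also \cite{GMPV18}. To our knowledge, the best results of this kind for polytopes and for simplices are the following two.

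\begin{theorem}[Celaya, Kuhlmann, Paat, Weismantel \cite{CKPW22}]
Let $n\ge2$, and let $P=P(A,b)$ be an $n$-dimensional lattice-free polytope. Then $w(P)<\frac{4n+2}{9}\Delta(A)-1$.
\end{theorem}

\begin{theorem}[Henk, Kuhlmann, Weismantel \cite{HKW22}]
Let $A\in\Z^{(n+1)\times n}$, and let $P=P(A,b)$ be a lattice-free simplex. Then $w(P)<\lfloor\delta(A)/2\rfloor$.
\end{theorem}

Both proofs go through the width in the direction of a row of $A$. That quantity can be linear in the minors, as the segment $1\le\Delta x\le\Delta-1$ shows.

In this paper, we show that the width itself is exponentially smaller. Every lattice-free simplex $P=P(A,b)$ defined by $n+1$ inequalities satisfies
\begin{equation}\label{IntroSimplex}
w(P)\le\frac{16}{\pi}\ln\bigl(2\delta(A)\bigr),
\end{equation}
and there are lattice-free simplices of width $\frac12(\log_2\delta(A)-1)$ with $\delta(A)$ arbitrarily large (Theorem \ref{SimplexTh}). This determines the order of growth in the flatness theorem for simplices with bounded minors. For empty lattice simplices, \eqref{IntroSimplex} holds with $1$ added to the right side. More generally, every lattice-free polytope defined by $n+k$ inequalities satisfies
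\begin{equation}\label{IntroPolytope}
w(P)\le\frac{16}{\pi}\bigl(\ln\Delta(A)+3k\ln(5k)\bigr)
\end{equation}
(Theorem \ref{PolytopeTh}). Section \ref{GroupSec} applies the bound for simplices to Gomory's group problem and to the Frobenius number.

The proofs use a potential of finite subsets of $\Z^n$, described in Section \ref{PotentialSec}. The ideas behind it are not ours. It is a finite version of a functional on valuations from K\"ahler geometry \cite{HL24}. Minimizing such a functional and studying the centre of a minimizer is an idea from the recent work on Fujita's freeness conjecture \cite{OAI26}. Luo \cite{LUO26} combines a related minimization with H\"ormander's theorem to find integer points, and \cite{FSF26} derives linear flatness from the volumes of lattice projections. Lemma \ref{HormanderLm} is the standard argument behind Nadel's vanishing theorem \cite{NAD90}, and the use of least exponents follows Okounkov \cite{OKO96}. No statement of the preprints \cite{FSF26,LUO26,OAI26} is used below.

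The new step is to estimate the potential from both sides with an additive error that does not depend on $n$. Since $b$ is integral, one can push $n$ facets of $P$ outwards by almost $1$ without gaining an integer point. We show that this free enlargement brings the potential to within about $\ln\Delta(A)+O(k\log k)$ of its final value. On the other hand, adding $P$ raises the potential by a constant multiple of $w(P)$.

It is an open question whether the width of every lattice-free polytope is bounded in terms of $\Delta(A)$ alone \cite{CKPW22,HKW22}. We do not settle it, because \eqref{IntroPolytope} depends on $k$. Our results suggest asking whether the bound $O(\log\Delta(A))$ holds in general.

\section{A potential of finite sets of integer points}\label{PotentialSec}

Let $T=(\CC\setminus\{0\})^n$, with coordinates $t_1,\dots,t_n$. For a finite non-empty set $X\subset\Z^n$, let $V_X$ be the complex linear span of the monomials $t^\alpha$, $\alpha\in X$. A real number $M>0$ is fixed throughout this section.

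\begin{definition}
A \emph{chart} is a holomorphic map $\phi$ from a polydisc centred at $0\in\CC^n$ to $T$ that is injective outside a proper analytic subset. Its Jacobian determinant is denoted by $J_\phi$. A \emph{weighted chart} is a pair $v=(\phi,\lambda)$ with $\lambda\in\R^n_+$. For a power series $g$, let $\operatorname{ord}_\lambda g$ be the least value of $\lambda^\top\gamma$ over the monomials $z^\gamma$ of $g$. We put
\[
v(f)=\operatorname{ord}_\lambda(f\circ\phi),\qquad a(v)=\one^\top\lambda+\operatorname{ord}_\lambda J_\phi .
\]
\end{definition}

\begin{definition}
For a basis $s=(s_1,\dots,s_N)$ of $V_X$ and a weighted chart $v$, let
\[
F(s,v)=M\,a(v)+\ln\sum_{i=1}^N e^{-v(s_i)} .
\]
The \emph{potential} of $X$ is $\Phi_M(X)=\inf_{s,v}F(s,v)$.
\end{definition}

A basis is \emph{adapted} to $v$ if every subspace $\{f\in V_X: v(f)\ge r\}$ is spanned by a part of it. No other basis has more elements in any of these subspaces, so an adapted basis minimizes $F(\cdot,v)$.

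A chart is \emph{monomial} for $s$ if $J_\phi,s_1\circ\phi,\dots,s_N\circ\phi$ are equal to monomials $z^{d_0},z^{d_1},\dots,z^{d_N}$ times nowhere vanishing holomorphic functions. We need two classical facts.

\medskip\noindent
\textbf{(R) Resolution of singularities} \cite{HIR64}. \emph{For every basis $s$ of $V_X$ there is a proper birational morphism $\mu:\widetilde T\to T$ from a smooth variety, such that every point of $\widetilde T$ is the centre of a coordinate polydisc on which $\mu$ is a monomial chart for $s$. The exponents $d_i$ can be bounded by a constant that depends only on $X$.}

\medskip
The last sentence follows by the usual argument with families, cf. \cite[Section 9.5.D]{LAZ04}. Given an irreducible variety $\mathcal S$ of bases, resolve the divisor $s_1\cdots s_N=0$ on $T\times\mathcal S_{\rm reg}$. By generic smoothness, this restricts to a resolution with the same multiplicities for all $s$ in a dense Zariski open subset of $\mathcal S$. The remaining bases are treated by induction on $\dim\mathcal S$.

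\medskip\noindent
\textbf{(H) H\"ormander's theorem} (see \cite[Corollary 5.3]{DEM96}). \emph{Let $\psi\not\equiv-\infty$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on the pseudoconvex domain $T$. Let $\chi$ be a smooth compactly supported function with $\int|\bar\partial\chi|^2e^{-\psi}<\infty$. Then there is a function $g$ with $\bar\partial g=\bar\partial\chi$ and $\int|g|^2e^{-\psi}<\infty$.}

\medskip
Integrals are taken with respect to the Lebesgue measure. For a probability vector $p$, let $\Ent(p)=-\sum_i p_i\ln p_i$. Recall the Gibbs inequality
\begin{equation}\label{Gibbs}
\ln\sum_i e^{-c_i}\ge \Ent(p)-\sum_i p_ic_i ,
\end{equation}
which is an equality when $p_i$ is proportional to $e^{-c_i}$. For a basis $s$ and a finite non-empty set $\Pi$ of probability vectors, define the plurisubharmonic function
\[
\psi_{s,\Pi}=\frac2M\max_{p\in\Pi}\sum_i p_i\ln|s_i| .
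\]

\begin{lemma}\label{IntegrableLm}
Let $v=(\phi,\lambda)$. If $\exp(-\psi_{s,\Pi})$ is integrable near $\phi(0)$, then $F(s,v)\ge\min_{p\in\Pi}\Ent(p)$.
\end{lemma}

\begin{proof}
Let $\nu=\frac1M\min_{p\in\Pi}\sum_ip_iv(s_i)$. Fix a small $\eps>0$, and for $0<r\le1$ let $U_r=\{z:|z_l|<\eps r^{\lambda_l},\ l\in[n]\}$. On $U_r$ we have $|s_i\circ\phi|=O(r^{v(s_i)})$. Distinct monomials are orthogonal on $U_r$, so $\int_{U_r}|J_\phi|^2=\Omega(r^{2a(v)})$. By a change of variables,
\[
\infty>\int_{\phi(U_1)}\exp(-\psi_{s,\Pi})\ge\int_{U_r}|J_\phi|^2\exp(-\psi_{s,\Pi}\circ\phi)=\Omega\bigl(r^{2a(v)-2\nu}\bigr).
\]
Letting $r\to0$, we get $\nu\le a(v)$. It remains to apply \eqref{Gibbs} to the vector $p$ that attains $\nu$. \qed
\end{proof}

\begin{lemma}\label{HormanderLm}
Let $s$ be a basis of $V_X$, and let $U$ be a neighbourhood of $x\in T$. Suppose that $\exp(-\psi_{s,\Pi})$ is locally integrable on $U\setminus\{x\}$, but is not integrable near $x$. Then no translate of $\conv(X)/M$ is lattice-free.
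\end{lemma}

\begin{proof}
Fix $u\in\R^n$ and $\eps>0$. Let $h$ be the support function of the body $K_\eps=u+\conv(X)/M+[-\eps,\eps]^n$. Put $\xi_l=\ln|t_l|$ and
\[
\psi=\psi_{s,\Pi}+2(u+\one)^\top\xi+2\eps\sum_l\sqrt{1+\xi_l^2}.
\]
The last term is smooth and strictly plurisubharmonic. Since $s_i\in V_X$, we have $\psi\le2h(\xi)+2\,\one^\top\xi+O(1)$.

Apply (H) to a function $\chi$ that is supported in $U$ and equals $1$ near $x$. The resulting function $g$ is holomorphic near $x$, and $g(x)=0$ because $e^{-\psi}$ is not integrable there. Hence $f=\chi-g$ is a non-zero holomorphic function on $T$. It is square integrable with the weight $\exp(-2h(\xi)-2\,\one^\top\xi)$. By Parseval's identity, every monomial $t^\alpha$ of its Laurent series satisfies
\[
\int_{\R^n}e^{2\alpha^\top\xi-2h(\xi)}\,d\xi<\infty .
\]
This forces $\alpha\in K_\eps$, since otherwise the exponent is positive on an open cone. So $K_\eps$ contains an integer point for every $\eps>0$. By compactness, so does $u+\conv(X)/M$. \qed
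\end{proof}

\begin{lemma}\label{MinimizerLm}
Suppose that some translate of $\conv(X)/M$ is lattice-free. Then $\Phi_M(X)=F(s,(\phi,\lambda))$ for some $s,\phi,\lambda$, such that $\phi$ is monomial for $s$ and is not constant on $W=\{z: z_l=0\text{ whenever }\lambda_l>0\}$.
\end{lemma}

\begin{proof}
Fix a basis $s$ and a point $x\in T$, and take $\mu$ from (R). Cover the compact set $\mu^{-1}(x)$ by finitely many of the polydiscs centred at its points. We get a finite set $\mathcal C$ of monomial charts with $\phi(0)=x$. Since $\mu$ is proper, these polydiscs cover $\mu^{-1}(U)$ for a neighbourhood $U$ of $x$. For $\phi\in\mathcal C$,
\begin{equation}\label{MonomialF}
F(s,(\phi,\lambda))=M\lambda^\top(d_0+\one)+\ln\sum_{i=1}^N e^{-\lambda^\top d_i}.
\end{equation}
The space $V_X$ contains a monomial, so $s_{i_0}(x)\ne0$ and $d_{i_0}=0$ for some $i_0\in[N]$. Hence, for every $I\subseteq[n]$, the function \eqref{MonomialF} attains a minimum $m(\phi,I)$ over the vectors $\lambda\ge0$ supported in $I$.

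At a minimizer, let $p_i$ be proportional to $e^{-\lambda^\top d_i}$. The optimality conditions are
\begin{equation}\label{KKT}
\sum_{i=1}^N p_id_{i\,l}\le M(d_{0\,l}+1)\qquad(l\in I),
\end{equation}
with equality if $\lambda_l>0$. Hence $\Ent(p)=m(\phi,I)$. Let $\eps>0$. Mixing $p$ with a small multiple of $e_{i_0}$, we get a probability vector $p(\phi,I)$ with entropy greater than $m(\phi,I)-\eps$, for which all inequalities \eqref{KKT} are strict. The function $|z|^{2c}$ is locally integrable on $\CC$ for $c>-1$. Therefore:
\begin{quote}
$(*)$ If $p(\phi,I)\in\Pi$, then $|J_\phi|^2\exp(-\psi_{s,\Pi}\circ\phi)$ is integrable near every point $z$ of the polydisc with $\{l:z_l=0\}\subseteq I$.
\end{quote}

First, take $\Pi=\{p(\phi,[n]):\phi\in\mathcal C\}$. By $(*)$, the function $\exp(-\psi_{s,\Pi})$ is integrable near $x$. Lemma \ref{IntegrableLm}, with $\eps\to0$, gives $F(s,v)\ge\min_{\phi\in\mathcal C}m(\phi,[n])$ for every weighted chart $v$ that sends $0$ to $x$. By (R), only finitely many functions \eqref{MonomialF} occur as $s$ and $x$ vary. So we can fix $s$ and $x$ such that $\Phi_M(X)=\min_{\phi\in\mathcal C}m(\phi,[n])$.

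Call a pair $(\phi,I)$ \emph{moving} if $\phi$ is not constant on $\{z:z_l=0,\ l\in I\}$. For example, $(\phi,\emptyset)$ is moving. If $m(\phi,I)=\Phi_M(X)$ for some moving pair, then the lemma is proved. Otherwise, let $\Pi$ consist of the vectors $p(\phi,I)$ of all moving pairs, with $\eps$ so small that their entropies exceed $\Phi_M(X)$. By Lemma \ref{IntegrableLm}, $\exp(-\psi_{s,\Pi})$ is not integrable near $x$. If $\phi(z)\ne x$, then the pair $(\phi,\{l:z_l=0\})$ is moving. So, by $(*)$, the function $\exp(-\psi_{s,\Pi})$ is locally integrable on $U\setminus\{x\}$. This contradicts Lemma \ref{HormanderLm}. \qed
\end{proof}

The next lemma shows that the potential grows under Minkowski addition as long as a lattice-free translate exists.

\begin{lemma}\label{GrowthLm}
Let $X,Y\subset\Z^n$ be finite and non-empty, and let $X^+=X+Y+\{0,1\}^n$. Suppose that some translate of $\conv(X^+)/M$ is lattice-free. Let $0<\kappa\le M$, and suppose that
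\begin{equation}\label{ProjCond}
j!\,|L(Y)|\ge\bigl((1+1/j)\kappa\bigr)^j
\end{equation}
for all $j\in[n]$ and all surjective homomorphisms $L:\Z^n\to\Z^j$. Then
\[
\Phi_M(X^+)\ge\Phi_M(X)+\frac{\kappa}{M+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Coordinates.} Apply Lemma \ref{MinimizerLm} to $X^+$, and let $I=\{l:\lambda_l>0\}$. Let $j\ge1$ be the maximal rank of the differential of $\phi|_W$. Choose $z^0\in W$ at which this rank is attained and $z^0_l\ne0$ for all $l\notin I$. After renumbering the $t_l$, the functions
\[
y_l=t_l\circ\phi-t_l(\phi(z^0)),\qquad l\in[j],
\]
have independent differentials along $W$ at $z^0$. Complete them and the $z_l$, $l\in I$, to a coordinate system centred at $z^0$. Keep the weights $\lambda_l$ for $l\in I$, and give the weight $0$ to all other coordinates.

In the new chart, the Jacobian and the $s_i$ are units times monomials in the $z_l$, $l\in I$, with the same exponents as before. So the value of $F$ is unchanged. We denote the new optimal weighted chart again by $v=(\phi,\lambda)$. The rank of $\phi|_W$ equals $j$ near $z^0$, so $\phi|_W$ depends only on $y$.

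\emph{Step 2. Least exponents.} Write exponents as $\gamma=(\gamma',\beta)$, where $\beta\in\Z^j_+$ is the exponent of $y$. Note that $\lambda^\top\gamma$ depends only on $\gamma'$. Order the exponents by $\lambda^\top\gamma$, then by $\one^\top\beta$, and then lexicographically. This is a well-ordering compatible with addition.

For a finite set $Z\subset\Z^n$, let $\Gamma(Z)$ be the set of least exponents of the series $f\circ\phi$, where $0\ne f\in V_Z$. Least exponents add under multiplication, so $\Gamma(Z+Z')\supseteq\Gamma(Z)+\Gamma(Z')$. Choosing one $s_\gamma\in V_Z$ for each $\gamma\in\Gamma(Z)$, we get a basis adapted to $v$. Hence
\begin{equation}\label{TwoSums}
\begin{split}
\Phi_M(X^+)&=M a(v)+\ln\sum_{\gamma\in\Gamma(X^+)}e^{-\lambda^\top\gamma},\\
\Phi_M(X)&\le M a(v)+\ln\sum_{\gamma\in\Gamma(X)}e^{-\lambda^\top\gamma}.
\end{split}
\end{equation}
Let $\gamma=(\gamma',\beta)$ be a random element of $\Gamma(X^+)$, with probabilities proportional to $e^{-\lambda^\top\gamma}$. Let $C^+$ and $C$ be the fibres of $\Gamma(X^+)$ and $\Gamma(X)$ over $\gamma'$; they are subsets of $\Z^j_+$. Put $r=(j!\,|C^+|)^{1/j}$.

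\emph{Step 3. The fibres are small on average.} Give the coordinates $y$ a weight $\sigma>0$. Then $a(v)$ grows by $j\sigma$. The values $\lambda^\top\gamma$ have no finite accumulation point. Hence, for small $\sigma$, every $v(s_\gamma)$, $\gamma\in\Gamma(X^+)$, grows by exactly $\sigma\one^\top\beta$. Since $F$ cannot decrease, differentiation at $\sigma=0$ gives $\E\,\one^\top\beta\le jM$.

Given $\gamma'$, the vector $\beta$ is uniform on $C^+$. The set $C^++[0,1]^j$ has volume $r^j/j!$. Among the subsets of $\R^j_+$ of this volume, the simplex $\{x\ge0:\one^\top x\le r\}$ has the least mean value of $\one^\top x$, namely $jr/(j+1)$. So $\E(\one^\top\beta\mid\gamma')+j/2\ge jr/(j+1)$, and
\begin{equation}\label{MeanR}
\E\,r\le R:=(j+1)(M+1).
\end{equation}

\emph{Step 4. The set $Y$ has a large fibre.} Let $D=\{\beta:(0,\beta)\in\Gamma(Y)\}$. The terms of weight $0$ in $f\circ\phi$ form its restriction to $W$, which is a series in $y$ only. Hence $|D|$ is the dimension of the space of restrictions of $V_Y$ to $W$.

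Let $\bar t_l$ be the restriction of $t_l\circ\phi$ to $W$. The series $\bar t_1,\dots,\bar t_j$ are algebraically independent. So the field $\CC(\bar t_1,\dots,\bar t_j)$ has a valuation that is trivial on $\CC$, takes values in the lexicographically ordered group $\Z^j$, and sends $\bar t_l$ to $e_l$. Extend it to a valuation of $\CC(\bar t_1,\dots,\bar t_n)$. The values of the monomials $\bar t^{\,\alpha}$, $\alpha\in\Z^n$, form a free abelian group of rank at least $j$. Mapping this group onto $\Z^j$, we get a surjective homomorphism $L:\Z^n\to\Z^j$. Monomials with distinct $L(\alpha)$ have distinct values, so they are linearly independent over $\CC$. Thus $|D|\ge|L(Y)|$, and \eqref{ProjCond} gives $(j!\,|D|)^{1/j}\ge(1+1/j)\kappa$.

\emph{Step 5. Comparison of the fibres.} Every square-free monomial in $y$ has the form $f\circ\phi$ with $f\in V_{\{0,1\}^n}$. Hence, over every $\gamma'$, we have $C^+\supseteq C+D+\{0,1\}^j$. In particular, every non-empty fibre of $\Gamma(X)$ lies over a non-empty fibre of $\Gamma(X^+)$, and
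\[
C^++[0,1]^j\supseteq(C+[0,1]^j)+(D+[0,1]^j).
\]
If $C\ne\emptyset$, then the Brunn--Minkowski inequality gives $|C^+|^{1/j}\ge|C|^{1/j}+|D|^{1/j}$. Put $u=\kappa/(M+1)\le1$. In all cases,
\[
\frac{|C|}{|C^+|}\le e^{-(j+1)\kappa/r}=e^{-uR/r}\le e^{-u}\Bigl(\frac rR\Bigr)^u\le e^{-u}\Bigl(1+u\Bigl(\frac rR-1\Bigr)\Bigr),
\]
where we used $1-R/r\le\ln(r/R)$ and Bernoulli's inequality. By \eqref{TwoSums} and \eqref{MeanR},
$\Phi_M(X)-\Phi_M(X^+)\le\ln\E\bigl(|C|/|C^+|\bigr)\le-u$. \qed
\end{proof}

Condition \eqref{ProjCond} is where the width enters. The volume estimate in the next proof is known, cf. \cite{ABT16}.

\begin{lemma}\label{CountLm}
Let $P\subset\R^n$ be a convex body and $0<\eps<1$. For all sufficiently large $R$, the set $Y=RP\cap\Z^n$ satisfies \eqref{ProjCond} for all $j$ and $L$, with $\kappa=(1-\eps)\frac\pi8R\,w(P)$.
\end{lemma}

\begin{proof}
Let $w=w(P)$, and first fix $L$. The body $LP\subset\R^j$ has width at least $w$. The polar $K^\circ$ of $K=LP-LP$ is the unit ball of the width norm, so Minkowski's theorem gives $\vol K^\circ\le(2/w)^j$. We have $\vol K\cdot\vol K^\circ\ge\pi^j/j!$ by Kuperberg's inequality for symmetric bodies \cite{KUP08}, and $\vol K\le\binom{2j}{j}\vol(LP)$ by the Rogers--Shephard inequality \cite{RS57}. Therefore,
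\[
j!\,\vol(LP)\ge\frac{4^j}{\binom{2j}{j}}\Bigl(\frac{\pi w}{8}\Bigr)^j\ge\Bigl(1+\frac1j\Bigr)^j\Bigl(\frac{\pi w}{8}\Bigr)^j .
\]
Indeed, $4^j/\binom{2j}{j}$ equals $2$ for $j=1$, equals $8/3$ for $j=2$, and exceeds $e$ for $j\ge3$.

Let $P'$ be a convex body in the interior of $P$. For large $R$, every integer point of $L(RP')$ has an integer preimage in $RP$, because its integer preimages form a coset of a full-rank lattice in the real kernel of $L$. Hence $|L(Y)|\ge(1-o(1))R^j\vol(LP)$. This proves \eqref{ProjCond} for any finite family of maps $L$.

Fix a large integer $d$. Up to automorphisms of $\Z^j$, only finitely many maps $L$ have all $j\times j$ minors at most $d$ in absolute value. For any other $L$, there is a set $J$ of $j$ columns such that the group $\Z^j/L(\Z^J)$ has finite order greater than $d$. The remaining columns generate this group, so their sums with at most $d$ terms represent more than $d$ classes. For large $R$, the set $Y$ contains a translate of $\{0,\dots,\lceil cR\rceil\}^n$, where $c>0$ depends only on $P$, and $cR\ge d$. Hence $|L(Y)|\ge d(cR)^j$. This implies \eqref{ProjCond} if $d$ was chosen large enough in terms of $P$. \qed
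\end{proof}

\section{Bounding the width of simplices}

\begin{definition}
A convex body $K\subset\R^n_+$ is \emph{admissible} if $\one$ is its interior point. It is \emph{down-closed} if $0\le y'\le y\in K$ implies $y'\in K$. For an admissible body, let
\[
\Psi(K)=\min_{\lambda\in\R^n_+}\ \ln\int_K e^{\lambda^\top(\one-y)}\,dy .
\]
\end{definition}

The minimum exists, because $K$ contains a ball on which $y<\one$. For an optimal $\lambda$, the probability density on $K$ proportional to $e^{-\lambda^\top y}$ will be called \emph{optimal}. By the optimality conditions, its mean is at most $\one$, with equality in the coordinates where $\lambda_l>0$. Hence its differential entropy equals $\Psi(K)$.

Both flatness theorems will follow from the next inequality.

\begin{theorem}\label{MainIneq}
Let $\Lambda\subseteq\Z^n$ be a lattice of index $\delta$. Let $P$ be a convex body, let $Q$ and $K$ be admissible bodies, and let $K$ be down-closed. Suppose that some translate of $Q+P$ lies in $K$, and some translate of $Q+P$ is disjoint from $\Lambda$. Then
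\[
\frac\pi8\,w_\Lambda(P)\le\ln\delta+\Psi(K)-\Psi(Q).
\]
\end{theorem}

\begin{proof}
Translating $P$, we can assume that $Q+P\subseteq K$. Let $\Lambda=H\Z^n$ and $w=w_\Lambda(P)=w(H^{-1}P)$. Fix an integer $r\ge w$ and $0<\eps<1$, and let $M\to\infty$. Put
\[
X_0=MH^{-1}Q\cap\Z^n,\qquad Y=\tfrac MrH^{-1}P\cap\Z^n,\qquad X_{i+1}=X_i+Y+\{0,1\}^n .
\]
The set $HX_r/M$ lies within distance $O(1/M)$ of the compact set $Q+P$, and $X_r$ contains a translate of every $X_i$, $i\le r$. So, for large $M$, each $\conv(X_i)/M$, $i\le r$, has a lattice-free translate. By Lemma \ref{CountLm}, we can apply Lemma \ref{GrowthLm} $r$ times with $\kappa=(1-\eps)\frac\pi8Mw/r$. This gives
\begin{equation}\label{Growth}
\Phi_M(X_r)-\Phi_M(X_0)\ge(1-\eps)\frac\pi8w-o(1).
\end{equation}
We estimate both potentials by means of the map $\omega:T\to T$, $x\mapsto t$, defined by $t^\alpha=x^{H\alpha}$. It is surjective and locally biholomorphic.

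\emph{The upper bound.} Let $\lambda$ be optimal for $K$. Take the chart $\phi(z)=\omega(\one+z)$ on a small polydisc, and let $v=(\phi,\lambda/M)$. Then $Ma(v)=\one^\top\lambda$. There is an integer $c$, independent of $M$, such that $HX_r+c\one$ lies in the down-closed body $K'=MK+[0,2c]^n$. For $f\in V_{X_r}$, the product of $f\circ\phi$ and the unit $\prod_l(1+z_l)^c$ is then a polynomial with all exponents in $K'$. Take a well-ordering of the exponents that refines $\lambda^\top\gamma$, and a basis of $V_{X_r}$ for which these polynomials have distinct least exponents. We get
\begin{equation}\label{Upper}
\Phi_M(X_r)\le\one^\top\lambda+\ln\sum_{\gamma\in K'\cap\Z^n}e^{-\lambda^\top\gamma/M}=n\ln M+\Psi(K)+o(1).
\end{equation}

\emph{The lower bound.} Mix the optimal density of $Q$ with a small multiple of the uniform density on a ball in $Q\cap\{y<\one\}$. We get a density $g$ on $Q$ with mean less than $\one$ and entropy at least $\Psi(Q)-\eps$. Let $p$ be the probability vector on $X_0$ with $p_\alpha$ proportional to $g(H\alpha/M)$. The lattice $\Lambda/M$ has determinant $\delta/M^n$. By the convergence of Riemann sums, for large $M$,
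\begin{equation}\label{Discretized}
\frac1M\sum_\alpha p_\alpha H\alpha<\one,\qquad \Ent(p)\ge n\ln M-\ln\delta+\Psi(Q)-\eps-o(1).
\end{equation}

Let $v$ be any weighted chart. Since $Q\subset\R^n_+$, the elements of $V_{X_0}$ are polynomials in $x$. For $\alpha\in X_0$, choose $s_\alpha\in V_{X_0}$ with the lexicographically largest monomial $x^{H\alpha}$ and with $v(s_\alpha)$ as large as possible. The number of leading monomials of a subspace equals its dimension. Hence $s=(s_\alpha)$ is a basis adapted to $v$.

We claim that $\prod_\alpha|s_\alpha|^{-2p_\alpha/M}$ is integrable on every polydisc in the variables $x$. For almost all $x_2,\dots,x_n$, we can write $s_\alpha=c_\alpha\prod_i(x_1-\zeta_{\alpha,i})$, with $(H\alpha)_1$ linear factors. Here $c_\alpha$ is a polynomial in $x_2,\dots,x_n$, whose leading exponent is $H\alpha$ without the first coordinate. Let $\theta=\frac1M\sum_\alpha p_\alpha(H\alpha)_1$; then $\theta<1$ by \eqref{Discretized}. By the weighted inequality of arithmetic and geometric means, $\prod_{\alpha,i}|x_1-\zeta_{\alpha,i}|^{-2p_\alpha/M}$ is at most a convex combination of the functions $|x_1-\zeta_{\alpha,i}|^{-2\theta}$. So its integral over a disc is bounded independently of the roots. Repeating this argument for the $c_\alpha$ and the variables $x_2,\dots,x_n$ proves the claim.

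Thus $\exp(-\psi_{s,\{p\}})$ is locally integrable on $T$, and Lemma \ref{IntegrableLm} gives $F(s,v)\ge\Ent(p)$. Since $s$ is adapted to $v$ and $v$ is arbitrary, $\Phi_M(X_0)\ge\Ent(p)$. Together with \eqref{Growth}, \eqref{Upper} and \eqref{Discretized}, this yields
\[
(1-\eps)\frac\pi8w\le\ln\delta+\Psi(K)-\Psi(Q)+\eps .
\]
It remains to let $\eps\to0$. \qed
\end{proof}

\begin{lemma}\label{CornerLm}
Let $\Lambda\subseteq\Z^n$ be a lattice of index $\delta$, and let $S=\{y\in\R^n_+:c^\top y\le\beta\}$, where $c>0$ and $\beta>0$ are real. Suppose that $S$ is disjoint from $g+\Lambda$ for some $g\in\Z^n$. Then, for every $0<\tau<1$,
\[
\frac\pi8(1-\tau)\,w_\Lambda(S)\le\ln\frac\delta\tau .
\]
\end{lemma}

\begin{proof}
Let $K_r=\{y\in\R^n_+:c^\top(y-\one)\le r\}$. For $r>0$ this body is admissible and down-closed, and $K_{\tau\beta}+(1-\tau)S=K_\beta$. For small $\eps>0$, the translate
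\[
K_\beta-(1-\eps)\one=\{y\ge-(1-\eps)\one:\ c^\top y\le\beta+\eps c^\top\one\}
\]
has the same integer points as $S$, so it is disjoint from $g+\Lambda$. By Theorem \ref{MainIneq}, it suffices to show that $\Psi(K_\beta)-\Psi(K_{\tau\beta})\le\ln(1/\tau)$.

Fix $r>0$, let $\lambda$ be optimal for $K_r$, and put $G(t)=\int_{K_t}e^{\lambda^\top(\one-y)}dy$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{PRE73}, so $G$ is log-concave. It is also positive and strictly increasing near $r$. Hence there is $\sigma>0$ such that $G(t)\le G(r)e^{\sigma(t-r)}$ for all real $t$. Let $y$ have the optimal density on $K_r$. Since $\E\,y\le\one$,
\[
r\le\E\bigl(r-c^\top(y-\one)\bigr)=\int_{-\infty}^r\frac{G(t)}{G(r)}\,dt\le\frac1\sigma .
\]
So $\Psi(K_t)\le\ln G(t)\le\Psi(K_r)+(t-r)/r$ for $t\ge r$. Summing these inequalities over finer and finer partitions of $[\tau\beta,\beta]$, we get $\Psi(K_\beta)-\Psi(K_{\tau\beta})\le\int_{\tau\beta}^{\beta}dr/r=\ln(1/\tau)$. \qed
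\end{proof}

\begin{theorem}\label{SimplexTh}
Let $A\in\Z^{(n+1)\times n}$, $b\in\Z^{n+1}$, and let $P=P(A,b)$ be an $n$-dimensional lattice-free simplex. Then
\[
w(P)\le\frac{16}{\pi}\ln\bigl(2\delta(A)\bigr).
\]
Moreover, $w(P)\le(\frac8\pi+o(1))\ln\delta(A)$ as $\delta(A)\to\infty$, uniformly in $n$. For every $n\ge3$, there is such a simplex with $\delta(A)=2^{n-1}$ and $w(P)=\frac12(\log_2\delta(A)-1)$.
\end{theorem}

\begin{proof}
Choose a set $I$ of $n$ rows with $|\det A_{I\,*}|=\delta(A)$, and put $\Lambda=A_{I\,*}\Z^n$. The map $x\mapsto b_I-A_{I\,*}x$ sends $\Z^n$ onto $b_I+\Lambda$. It sends $P$ onto a simplex $S$ as in Lemma \ref{CornerLm}, with $w_\Lambda(S)=w(P)$. The two upper bounds follow with $\tau=1/2$ and $\tau=1/\ln\delta(A)$.

Now consider the system $2x_i\ge1$ $(i\in[n])$, $\one^\top x\le n-1$. It has no integer solutions, and its $n\times n$ minors are $\pm2^n$ and $\pm2^{n-1}$. It defines a translate of $(n/2-1)\conv\{0,e_1,\dots,e_n\}$, whose width is $n/2-1$. \qed
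\end{proof}

\begin{corollary}
Let $A\in\Z^{(n+1)\times n}$, $b\in\Z^{n+1}$, and let $P=P(A,b)$ be an $n$-dimensional empty lattice simplex. Then $w(P)\le1+\frac{16}{\pi}\ln(2\delta(A))$.
\end{corollary}

\begin{proof}
Define $\Lambda$ and $S=\{y\ge0:c^\top y\le\beta\}$ as above, and assume that $w=w(P)>1$. Since $e_1\in\Lambda^*$, we have $w\le\beta/c_1$. For $0<\beta'<\beta-c_1$, let $S'=(\beta'/\beta)S$. The simplex $e_1+S'$ lies in $S$ and contains no vertex of $S$. So $S'$ is disjoint from $b_I-e_1+\Lambda$, and Lemma \ref{CornerLm} gives $w\beta'/\beta\le\frac{16}\pi\ln(2\delta(A))$. As $\beta'\to\beta-c_1$, the left side tends to $w-wc_1/\beta\ge w-1$. \qed
\end{proof}

\section{Bounding the width of polytopes with few facets}

With several additional inequalities, we estimate $\Psi$ by means of exponential random variables, as is done for volumes in \cite{BH10}. Let $\xi\in\R^n_+$ have independent exponential coordinates with mean $1$. For $K\subset\R^n_+$,
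\begin{equation}\label{ExpForm}
\int_Ke^{\lambda^\top(\one-y)}dy=e^n\,\E\bigl[e^{(\lambda-\one)^\top(\one-\xi)};\ \xi\in K\bigr],
\end{equation}
where the semicolon restricts the expectation to an event. For $D\in\R^{k\times n}$ and $\eta>0$, put
\[
\zeta=D(\one-\xi),\qquad q(D,\eta)=\sup_{a\in\R^k}\Pr\bigl(\|\zeta-a\|_\infty\le\eta\bigr).
\]
The number $q(D,\eta)$ can be very small when $n$ is large. It will appear in the estimates of both $\Psi(Q)$ and $\Psi(K)$, and will cancel.

\begin{lemma}\label{SmallBallLm}
If $Q=\{y\in\R^n_+:D(y-\one)\le\eta\one\}$ is bounded, then it is admissible and $\Psi(Q)\ge n-k+\ln q(D,\eta)$.
\end{lemma}

\begin{proof}
Admissibility is clear. Let $\lambda$ be optimal for $Q$, and let $\ell=(\lambda-\one)^\top(\one-\xi)$. Let $Z$ be the sum of $\zeta$ and an independent vector uniform on $[-\eta,\eta]^k$. Then $\E\,\ell=0$ and $\E\,Z=0$. Put
\[
f(a)=\frac{\Pr(\|\zeta-a\|_\infty\le\eta)}{(2\eta)^k},\qquad
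G(a)=\frac{\E[e^\ell;\ \|\zeta-a\|_\infty\le\eta]}{(2\eta)^k}.
\]
The function $G$ is finite, because the boundedness of $Q$ implies that $\xi$ is bounded on each of these events. Both functions are log-concave by Pr\'ekopa's theorem. The function $f$ is the density of $Z$, and $G(Z)=f(Z)\,\E(e^\ell\mid Z)$. Applying Jensen's inequality twice, we get
\[
\ln G(0)\ge\E\ln G(Z)\ge\E\ln f(Z)+\E\,\ell=\E\ln f(Z).
\]

It is known that $\E\ln f(Z)\ge\ln\sup f-k$ for log-concave densities \cite{BM11}. We recall the proof. For $f(a)>0$ and $0<t<1$,
\[
e^{(1-t)(\ln f(a)-\E\ln f(Z))}\le f(a)^{1-t}\int f^t\le\int f\bigl((1-t)a+tz\bigr)dz=t^{-k}.
\]
Take logarithms, divide by $1-t$, and let $t\to1$.

Finally, $\|\zeta\|_\infty\le\eta$ implies $\xi\in Q$. By \eqref{ExpForm}, $e^{\Psi(Q)}\ge e^n(2\eta)^kG(0)\ge e^{n-k}q(D,\eta)$. \qed
\end{proof}

\begin{theorem}\label{PolytopeTh}
Let $A\in\Z^{(n+k)\times n}$, $b\in\Z^{n+k}$, and let $P=P(A,b)$ be an $n$-dimensional lattice-free polytope. Then
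\[
w(P)\le\frac{16}{\pi}\bigl(\ln\Delta(A)+3k\ln(5k)\bigr).
\]
\end{theorem}

\begin{proof}
We can assume that $w(P)\ge1$ and that $A$ has no zero rows. Let $m=n+k$ and $u_i=\max_{x\in P}(b-Ax)_i$. Then $u_i\ge w(P)\ge1$. Choose $B\in\R^{k\times m}$ with kernel $A\R^n$, and put $\beta=Bb$ and $C=B\R^m_+$. The slack vectors $b-Ax$, $x\in P$, are exactly the non-negative solutions of $Bs=\beta$. In particular, $\beta-u_iB_{*\,i}\in C$. Since $P$ is bounded, $B$ has no zero columns.

\emph{Step 1. The choice of a basis.} Among the vectors $u_iB_{*\,i}$, choose $k$ with the largest absolute value of the determinant, and let $N$ be the set of their indices. Multiplying $B$ on the left by an invertible matrix, we can assume that these vectors are $e_1,\dots,e_k$. Then $\R^k_+\subseteq C$, and $\|u_iB_{*\,i}\|_\infty\le1$ for all $i$ by Cramer's rule.

Let $I=[m]\setminus N$ and $D=B_{*\,I}$. If $A_{I\,*}x=0$, then $B_{*\,N}A_{N\,*}x=0$, so $Ax=0$ and $x=0$. Hence $\Lambda=A_{I\,*}\Z^n$ is a lattice of index at most $\Delta(A)$. The map $x\mapsto b_I-A_{I\,*}x$ sends $P$ onto
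\[
S=\{y\in\R^n_+:Dy\le\beta\}.
\]
The polytope $S$ is disjoint from $b_I+\Lambda$, and $w_\Lambda(S)=w(P)$. For each $l\in[k]$, maximizing the corresponding slack with index in $N$ gives a point $y\in S$ with $\beta-Dy\ge e_l$. The average $y^0\in S$ of these points satisfies $Dy^0\le\beta-\frac1k\one$.

\emph{Step 2. A linear function on $C$.} Let $z\in C\cap(\beta-C)$. By Carath\'eodory's theorem, $z=Bt$, where $t\ge0$ has at most $k$ non-zero coordinates. Also $\beta-z=Bt'$ with $t'\ge0$. Then $t+t'$ is a slack vector, so $t_i\le u_i$ for all $i$. Hence $\|z\|_\infty\le k$.

Apply linear programming duality to the $2k$ problems $\max\{\pm z_l: z\in C,\ \beta-z\in C\}$. We get vectors $\theta_{l,\pm}$ such that $\theta_{l,\pm}^\top\beta\le k$ and $\theta_{l,\pm}^\top z\ge\max\{0,\pm z_l\}$ on $C$. Let $\theta$ be their sum divided by $2k^2$. Then
\begin{equation}\label{Theta}
\theta^\top\beta\le1,\qquad \theta^\top z\ge\frac{\|z\|_1}{2k^2}\quad\text{for all }z\in C .
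\end{equation}
Since $\beta-u_iB_{*\,i}\in C$ and $u_i\ge1$, it follows that $0<\theta^\top B_{*\,i}\le1$ for all $i$.

\emph{Step 3. The bodies $Q$ and $K$.} Put $\eta=1/(4k)$ and
\[
Q=\{y\in\R^n_+:D(y-\one)\le\eta\one\},\qquad K=\{y\in\R^n_+:\beta+D(\one-y)\in C\}.
\]
The set $Q$ is bounded, since it has the same recession cone as $S$. The set $K$ is bounded, since $D^\top\theta>0$. It is down-closed, since the columns of $D$ lie in $C$. It is admissible, since $\beta-Dy^0>0$ shows that $\beta$ is an interior point of $C$.

Every point $y$ of $Q+\frac12S+\frac12y^0$ satisfies $y\ge0$ and $D(y-\one)\le\beta-\eta\one$. So this body lies in $K$. For small $\eps>0$, its translate by $-(1-\eps)\one$ lies in $\{y>-\one:Dy\le\beta\}$. All integer points of the latter set belong to $S$, so the translate is disjoint from $b_I+\Lambda$. By Theorem \ref{MainIneq},
\begin{equation}\label{Almost}
\frac{\pi}{16}\,w(P)\le\ln\Delta(A)+\Psi(K)-\Psi(Q).
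\end{equation}

\emph{Step 4. The estimate of $\Psi(K)$.} Take $\lambda=\one-D^\top\theta\ge0$ in \eqref{ExpForm}. The exponent there becomes $-\theta^\top\zeta$, and the event $\xi\in K$ means that $\beta+\zeta\in C$. By \eqref{Theta},
\[
e^{\Psi(K)}\le e^{n+1}\,\E\exp\Bigl(-\frac{\|\beta+\zeta\|_1}{2k^2}\Bigr).
\]
Divide $\R^k$ into the cubes of the grid $2\eta\Z^k$. The vector $\beta+\zeta$ lies in any one of them with probability at most $q=q(D,\eta)$. Using $\sum_{i\ge0}e^{-ix}\le1+1/x$, we see that the last expectation is at most
\[
q\Bigl(2\sum_{i\ge0}e^{-i\eta/k^2}\Bigr)^k\le q\,(2+8k^3)^k\le q\,(10k^3)^k .
\]
Together with Lemma \ref{SmallBallLm}, this gives
\[
\Psi(K)-\Psi(Q)\le k+1+k\ln(10k^3)\le k\ln(10e^2k^3)\le3k\ln(5k).
\]
The theorem now follows from \eqref{Almost}. \qed
\end{proof}

\section{On the group minimization problem and the Frobenius number}\label{GroupSec}

Let $G\ne\{0\}$ be a finite abelian group with generators $g_1,\dots,g_n$, and let $c\in\R^n$, $c>0$. The worst optimal value of Gomory's group minimization problem \cite{GOM65} is
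\[
\operatorname{diam}(G,c)=\max_{g\in G}\ \min\Bigl\{c^\top y:\ y\in\Z^n_+,\ \sum_iy_ig_i=g\Bigr\}.
\]
It is the diameter of the weighted Cayley digraph of $G$. For unit costs, its maximum over all generating sets was found by Klopsch and Lev \cite{KL09}, and their result is used in \cite{HKW22} to bound the width. We go in the opposite direction and estimate the diameter for each individual generating set.

For $x\in\R/\Z$, let $\|x\|$ be the distance from $x$ to $0$. Put
\[
\rho=\max_{\chi\ne0}\ \min_{i:\,\chi(g_i)\ne0}\ \frac{c_i}{\|\chi(g_i)\|},
\]
where $\chi$ ranges over the non-zero homomorphisms $G\to\R/\Z$.

\begin{theorem}\label{GroupTh}
For every number of generators and all positive costs,
\[
\frac\rho3\le\operatorname{diam}(G,c)\le\frac{16}{\pi}\ln(2|G|)\,\rho .
\]
The logarithmic factor is optimal up to a constant.
\end{theorem}

\begin{proof}
Let $\chi$ attain $\rho$, so that $\|\chi(g_i)\|\le c_i/\rho$ for all $i$. The non-trivial group $\chi(G)$ contains an element $\chi(g)$ with $\|\chi(g)\|\ge1/3$. If $\sum_iy_ig_i=g$ and $y\in\Z^n_+$, then $1/3\le c^\top y/\rho$. This is the lower bound.

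For the upper bound, delete all generators with $c_i>\rho$. For each $\chi\ne0$, the minimum in the definition of $\rho$ is attained at an index with $c_i\le\rho/2$. So $\rho$ does not change, and no non-zero $\chi$ vanishes on all remaining elements. Hence they still generate $G$, and the diameter does not decrease.

Let $\Lambda=\{y\in\Z^n:\sum_iy_ig_i=0\}$; it has index $|G|$. For $0<\beta<\operatorname{diam}(G,c)$, the simplex $S=\{y\ge0:c^\top y\le\beta\}$ is disjoint from some coset of $\Lambda$ in $\Z^n$. A non-zero vector $\theta\in\Lambda^*$ defines a homomorphism $\chi$ by $\chi(g_i)=\theta_i\bmod1$. If $\chi\ne0$, then $|\theta_i|\ge\|\chi(g_i)\|\ge c_i/\rho$ for some $i$. If $\chi=0$, then $|\theta_i|\ge1\ge c_i/\rho$ for some $i$. Since $S$ contains $0$ and $(\beta/c_i)e_i$, we get $w_\Lambda(S)\ge\beta/\rho$. Lemma \ref{CornerLm} with $\tau=1/2$ gives the upper bound.

For $G=(\Z/2\Z)^n$ with the standard generators and $c=\one$, we have $\rho=2$ and $\operatorname{diam}(G,c)=\log_2|G|$. \qed
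\end{proof}

\begin{corollary}
Let $a_0,\dots,a_n\ge2$ be integers with greatest common divisor $1$. Let $\operatorname{Fr}$ be their Frobenius number, that is, the largest integer that is not their non-negative integer combination. Put
\[
\rho=\max_{0<l<a_0}\ \min_{i:\,a_0\nmid la_i}\ \frac{a_i}{\|la_i/a_0\|}.
\]
Then $\rho/3\le\operatorname{Fr}+a_0\le\frac{16}{\pi}\ln(2a_0)\,\rho$.
\end{corollary}

\begin{proof}
By the formula of Brauer and Shockley \cite{BS62}, $\operatorname{Fr}+a_0=\operatorname{diam}(G,c)$ for $G=\Z/a_0\Z$, $g_i=a_i\bmod a_0$ and $c_i=a_i$, $i\in[n]$. Apply Theorem \ref{GroupTh}. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT16} \'Alvarez Paiva, J.C., Balacheff, F., Tzanev, K.: Isosystolic inequalities for optical hypersurfaces. Adv. Math. 301 (2016)

\bibitem{BLPS99} Banaszczyk, W., Litvak, A.E., Pajor, A., Szarek, S.J.: The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces. Math. Oper. Res. 24 (1999)

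\bibitem{BH10} Barvinok, A., Hartigan, J.A.: Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Adv. Appl. Math. 45 (2010)

\bibitem{BM11} Bobkov, S., Madiman, M.: The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Trans. Inform. Theory 57 (2011)

\bibitem{BS62} Brauer, A., Shockley, J.E.: On a problem of Frobenius. J. Reine Angew. Math. 211 (1962)

\bibitem{CKPW22} Celaya, M., Kuhlmann, S., Paat, J., Weismantel, R.: Proximity and flatness bounds for linear integer optimization. arXiv:2211.14941

\bibitem{DEM96} Demailly, J.-P.: $L^2$ vanishing theorems for positive line bundles and adjunction theory. In: Transcendental Methods in Algebraic Geometry, Lecture Notes in Math. 1646. Springer (1996)

\bibitem{FSF26} The flatness and subspace flatness conjectures. Preprint, arXiv:2612.28987 (2026)

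\bibitem{GOM65} Gomory, R.E.: On the relation between integer and noninteger solutions to linear programs. Proc. Natl. Acad. Sci. USA 53 (1965)

\bibitem{GC16} Gribanov, D.V., Chirkov, A.Y.: The width and integer optimization on simplices with bounded minors of the constraint matrices. arXiv:1710.00328

\bibitem{GMPV18} Gribanov, D.V., Malyshev, D.S., Pardalos, P.M., Veselov, S.I.: FPT-algorithms for some problems related to integer programming. arXiv:1712.06309

\bibitem{GV16} Gribanov, D.V., Veselov, S.I.: On integer programming with bounded determinants. Optim. Lett. 10 (2016)

\bibitem{HL24} Han, J., Li, C.: Algebraic uniqueness of K\"ahler--Ricci flow limits and optimal degenerations of Fano varieties. Geom. Topol. 28 (2024)

\bibitem{HKW22} Henk, M., Kuhlmann, S., Weismantel, R.: On lattice width of lattice-free polyhedra and height of Hilbert bases. arXiv:2110.02893

\bibitem{HIR64} Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. Ann. of Math. 79 (1964)

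\bibitem{KHI48} Khinchine, A.: A quantitative formulation of Kronecker's theory of approximation (in Russian). Izv. Akad. Nauk SSSR Ser. Mat. 12 (1948)

\bibitem{KL09} Klopsch, B., Lev, V.F.: Generating abelian groups by addition only. arXiv:0911.2966

\bibitem{KUP08} Kuperberg, G.: From the Mahler conjecture to Gauss linking integrals. Geom. Funct. Anal. 18 (2008)

\bibitem{LAZ04} Lazarsfeld, R.: Positivity in Algebraic Geometry II. Springer (2004)

\bibitem{LUO26} Luo, J.: Integer programming in deterministic singly exponential time. Preprint, arXiv:2612.22721 (2026)

\bibitem{NAD90} Nadel, A.M.: Multiplier ideal sheaves and K\"ahler--Einstein metrics of positive scalar curvature. Ann. of Math. 132 (1990)

\bibitem{OKO96} Okounkov, A.: Brunn--Minkowski inequality for multiplicities. Invent. Math. 125 (1996)

\bibitem{OAI26} OpenAI: Fujita's freeness conjecture. Preprint, github.com/openai/math (2026)

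\bibitem{PRE73} Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34 (1973)

\bibitem{RR23} Reis, V., Rothvoss, T.: The subspace flatness conjecture and faster integer programming. In: Proc. 64th IEEE Symposium on Foundations of Computer Science (2023)

\bibitem{RS57} Rogers, C.A., Shephard, G.C.: The difference body of a convex body. Arch. Math. 8 (1957)

\end{thebibliography}

\end{document}
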